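\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Factual recall through a narrow layer:\\ sharp thresholds and the breakdown of decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer linear network of width $m$ must match $p$ Gaussian inputs in $\R^d$ to their $p$ Gaussian targets. For $m$ proportional to $d$, its storage capacity is known, and it does not change when the problem is \emph{decoupled} by giving each input its own competing outputs. We study all widths and prove that the two capacities agree if and only if $m/\log d\to\infty$. Narrower networks obey different laws. With shared outputs, the capacity is $2d/(1-d^{-1/m})$ to leading order whenever $\omega_0\log d\le m=o(d)$, for an absolute constant $\omega_0$. This is the load at which the top $m$ sample canonical correlations between inputs and targets carry $\log p$ nats. For $1\ll m\ll\log d$, the capacity stays at $2d$. In fact, bounded width suffices for $(2-\varepsilon)d$ associations, whereas $(2+\varepsilon)d$ associations need logarithmic width. We also determine the capacity of the decoupled problem at every sublinear width, including $m=1$.
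\end{abstract}

\section{Introduction}

Linear associative memories are a basic model for the storage of facts in neural networks \cite{Cab,Nic}. A matrix $W\in\R^{d\times d}$ assigns the score $u_\nu^\top We_\mu$ to output $u_\nu$ on input $e_\mu$. It stores $p$ associations if, for each $\mu\le p$, the target $u_\mu$ has the highest score. A hidden layer of width $m$ restricts the rank of $W$ to $m$.

Giorlandino, Goldt and Maillard \cite{GGM} introduced a decoupled version of this problem, with fresh competitors for each input. For $m/d\to\kappa\in(0,1]$, their main theorem places its threshold at $p\log p=\alpha_c(\kappa)d^2$, with $\alpha_c$ explicit, and shows that this load is also achievable with shared outputs. The converse for shared outputs is due to Barnfield et al.\ \cite{Bar} at full rank, and to Lee, Iman and Ahn \cite{LIA} for all $\kappa>0$. The outlook of \cite{GGM} remarks that the equivalence fails at finite rank, and asks where it breaks down.

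We answer this question and find the thresholds on the other side. Since $\alpha_c(\kappa)\sim2\kappa$ as $\kappa\to0$, extrapolating the known results gives $p\log p=2md$. With shared outputs this is already wrong at leading order when $m\asymp\log d$. The hidden layer then has enough freedom to reshape the competitors, and sharing them increases the capacity.

Our contributions are the following.
\begin{enumerate}
\item \textbf{A new threshold at logarithmic width.} If $m/\log d\to\omega\ge\omega_0$, the shared-output capacity is $2d/(1-e^{-1/\omega})$. This load is achievable for every $\omega>0$ (Theorem~\ref{thm:op}).
\item \textbf{A jump at $p=2d$.} The necessary width passes from $O(1)$ to $\Theta(\log d)$ as $p/d$ crosses $2$ (Theorem~\ref{thm:jump}).
\item \textbf{The decoupled capacity at all widths.} We remove the restriction on $m$ from the decoupled threshold of \cite{GGM} (Theorem~\ref{thm:dp}).
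\item \textbf{The exact range of decoupling.} The capacities agree precisely when $m\gg\log d$ (Corollary~\ref{cor:eq}).
\end{enumerate}
For shared outputs, two ranges are left with bounds only: $0<\omega<\omega_0$, and fixed $m\ge2$.

\subsection*{Further related work}

\paragraph{Capacity of linear memories.}
The closest works are \cite{GGM,Bar,LIA}, whose thresholds all assume $m\asymp d$. In that regime \cite{LIA} also finds the largest fraction of facts that can be recalled above capacity. Our converse for $m\gg\log d$ contains their impossibility result for perfect recall as a special case, with a different proof.

\paragraph{Alignment and projection pursuit.}
The condition that Gaussian mutual information exceed $\log p$ governs the almost exact alignment of correlated databases \cite{DCK}. There the correlation is planted. Here it is an artefact of the sample, and the network may select non-Gaussian projections of the data. Montanari and Zhou \cite{MZ} bound such projections by combining relative entropy with Wasserstein distance. Lemma~\ref{lem:approx} is a weighted statement in the same spirit.

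\paragraph{Ellipsoid fitting.}
Our bounded-width memory maps all embeddings onto a sphere. This is a bounded-rank version of the ellipsoid fitting problem \cite{SCPW,BMMP}.

\section{The two problems at arbitrary width}

Let $e_1,\dots,e_p,u_1,\dots,u_p$ be independent $\mathcal N(0,I_d)$ vectors. They form the columns of $E,U\in\R^{d\times p}$. Let $1\le m=m(d)\le d$.

\paragraph{Original Problem (OP) --} Find $W$ of rank at most $m$ such that
\[
u_\mu^\top We_\mu>u_\nu^\top We_\mu\qquad\text{for all }\nu\ne\mu .
\]

\paragraph{Decoupled Problem (DP) --} The same, with $u_\nu$ on the right replaced by $u_\nu^{(\mu)}$. These $p(p-1)$ competitors are independent $\mathcal N(0,I_d)$ vectors, independent of $(E,U)$.

\paragraph{Capacity --} In both problems, the probability that a solution exists decreases with $p$ and increases with $m$. Let $p_c$ be the largest $p$ for which it is at least $1/2$. We say that an event holds w.h.p.\ if its probability tends to one as $d\to\infty$. For a sequence $f=f(d)$, we write
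\begin{itemize}
\item $p_c\gtrsim f$ if, for each fixed $\varepsilon>0$, a solution exists w.h.p.\ when $p\le(1-\varepsilon)f$;
\item $p_c\lesssim f$ if, for each fixed $\varepsilon>0$, w.h.p.\ none exists when $p\ge(1+\varepsilon)f$.
\end{itemize}
When both hold we write $p_c\simeq f$. These symbols hide no constant factors.

Let $\sigma(t)$ be the point above which the quarter-circle density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ has mass $t$. The threshold of \cite{GGM} is
\[
\alpha_c(\kappa)=\frac12\int_0^\kappa\sigma(t)^2\,dt .
\]
Precisely, \cite[Theorem 1]{GGM} assumes $m/d\to\kappa>0$ and $p\log p/d^2\to\alpha>0$. It states that w.h.p.\ both problems are solvable if $\alpha<\alpha_c(\kappa)$, and (DP) is unsolvable if $\alpha>\alpha_c(\kappa)$.

\section{Mechanistic insights into narrow memories}

This section is informal and is not used in the proofs.

The problem (OP) depends only on the row spaces $V_U,V_E\subset\R^p$ of $U$ and $E$. Their relative position is described by the canonical correlations $\rho_1\ge\dots\ge\rho_d$, the cosines of their principal angles.

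If $p<2d$, the two spaces intersect. An input and its target can then be given the same hidden representation. When these representations are distinct unit vectors, retrieval is exact, however close together they are.

If $p>2d$, the largest canonical correlations are close to
\begin{equation}\label{eq:edge}
\rho_*=2\sqrt{\frac dp\Bigl(1-\frac dp\Bigr)},\qquad\text{so that}\qquad 1-\rho_*^2=\Bigl(1-\frac{2d}p\Bigr)^2 .
\end{equation}
Projecting on the top $m$ canonical directions gives matched pairs a cosine of about $\rho_*$. An unmatched pair reaches this cosine with probability about $(1-\rho_*^2)^{m/2}$. Balancing against $p$ competitors gives
\[
-\frac m2\log(1-\rho_*^2)=\log p,\qquad\text{that is,}\qquad p=\frac{2d}{1-p^{-1/m}} .
\]
This count ignores competitors that win through an unusually large norm, and they matter when $m\asymp\log p$. In (OP) there are only $o(d)$ of them, so the network can overwrite their representations. In (DP) each input has its own, and there are too many to overwrite.

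\section{Sharp capacity thresholds}

Define $p_*$ by $p_*\log p_*=\alpha_c(m/d)\,d^2$. For $\omega\in(0,\infty)$, set
\[
\gamma_\OP(\omega)=\frac2{1-e^{-1/\omega}},\qquad
\gamma_\DP(\omega)=\begin{cases}\bigl(\sqrt{2/\omega}-1\bigr)^{-2},&\omega\le1/2,\\[2pt] 2\omega,&\omega\ge1/2.\end{cases}
\]

\subsection{Shared outputs}

\begin{theorem}[Capacity of the original problem]\label{thm:op}
There are absolute constants $\omega_0,C_0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $m/\log d\to\infty$, then $p_c^\OP\simeq p_*$.
\item[(b)] If $m/\log d\to\omega\in(0,\infty)$, then $\gamma_\OP(\omega)d\lesssim p_c^\OP\lesssim(2+C_0\omega)d$. If moreover $\omega\ge\omega_0$, then
\[
p_c^\OP\simeq\frac{2d}{1-e^{-1/\omega}} .
\]
\item[(c)] If $m\to\infty$ and $m/\log d\to0$, then $p_c^\OP\simeq2d$.
\end{enumerate}
\end{theorem}

Part (c) follows from a quantitative statement.

\begin{theorem}[Width jump at $p=2d$]\label{thm:jump}
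There is an absolute constant $c_1>0$ such that, for each fixed $\varepsilon\in(0,1)$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $p\le(2-\varepsilon)d$, then (OP) has a solution whose rank is bounded by a function of $\varepsilon$ alone.
\item[(b)] If $p\ge(2+\varepsilon)d$, then (OP) has no solution of rank at most $c_1\varepsilon\log d$.
\end{enumerate}
\end{theorem}

\subsection{Decoupled outputs and the range of equivalence}

\begin{theorem}[Capacity of the decoupled problem]\label{thm:dp}
Let $m/\log d\to\omega\in[0,\infty]$. Then
\[
p_c^\DP\simeq\begin{cases}md/(2\log d),&\omega=0,\\ \gamma_\DP(\omega)\,d,&0<\omega<\infty,\\ p_*,&\omega=\infty.\end{cases}
\]
\end{theorem}

The three theorems are proved in Appendix~\ref{app}.

\begin{corollary}[Range of capacity equivalence]\label{cor:eq}
We have $p_c^\OP/p_c^\DP\to1$ if and only if $m/\log d\to\infty$.
\end{corollary}

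\begin{proof}
Sufficiency is part of Theorems~\ref{thm:op} and~\ref{thm:dp}. Otherwise, pass to a subsequence with $m/\log d\to\omega<\infty$. If $\omega>0$, then $\gamma_\OP(\omega)>2\omega\ge\gamma_\DP(\omega)$. If $\omega=0$, then $1\ll p_c^\DP\ll d$. For $m\ge2$ we have $p_c^\OP\ge d$, because $d$ inputs and their targets can be mapped to $d$ distinct points of a circle. For $m=1$ we have $p_c^\OP\le2$, because only the two extreme outputs can be retrieved.
\end{proof}

\section{Outlook and open questions}

We have not optimised $\omega_0$, and we do not know whether $\gamma_\OP(\omega)$ is the threshold for all $\omega>0$. Our converse compares the correlation that a memory gives up by leaving the top canonical directions with what it can gain by making the competitors non-Gaussian. The loss is of order $\sqrt{d/p}$ and the gain is at most of order $(d/p)\log(p/d)$, so the comparison is conclusive only when $p/d$ exceeds a constant. For fixed $m\ge2$, the shared-output capacity lies between $d$ and $(2+o(1))d$, and its exact value is open.

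\appendix
\section{Proof of the capacity thresholds}\label{app}

\subsection{Setting and strategy}

\paragraph{Setting.}
Put $L=\log p$. By monotonicity, it suffices to treat $p=\lfloor(1-\varepsilon)f\rfloor$ and $p=\lceil(1+\varepsilon)f\rceil$ for small $\varepsilon$, where $f$ is the claimed capacity. Thus $d/(CL)\le p\le d^2$ and $m=o(p)$ throughout. By passing to subsequences, we assume that $m/d$, $m/\log d$ and $p/d$ have limits in $[0,\infty]$. The constants $c,C>0$ may change from line to line. Unless called absolute, they may depend on these limits and on fixed parameters such as $\varepsilon,\delta,\theta$.

On $\R^p$ we write $\ip ab_p=a^\top b/p$ and $|a|_p=\|a\|/\sqrt p$. A matrix $X\in\R^{p\times m}$ has columns $X_i$ and rows $x_\mu$. We write $\hat y=y/\|y\|$. A \emph{frame} is a matrix with orthonormal columns.

We freely use volumetric bounds on nets, Gaussian concentration, and the Bernstein and Hanson--Wright inequalities \cite{Ver}. We also use two facts about an $a\times b$ standard Gaussian matrix with $a\ge b$. Its singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$. Its expected norm is at most $\sqrt a+\sqrt b$.

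\paragraph{Relation to earlier proofs.}
Repairing a few associations with reserved coordinates is an idea of \cite{Bar}, also used in \cite{GGM}. Our repair edits the hidden representations, so it costs almost no rank. The use of rotation invariance in the sample index follows \cite{GGM}, as does summing the constraints to obtain a necessary condition. The main new step is the lower bound on shared competitor scores in Section~\ref{sec:imp}. It couples an arbitrary solution to an exactly Gaussian one, and loses only the square of the coupling distance.

\paragraph{Organisation.}
Section~\ref{sec:pre} contains preliminaries and Section~\ref{sec:ach} the constructions. Sections~\ref{sec:imp} and~\ref{sec:impdp} prove impossibility and assemble the theorems. Three technical lemmas are proved in Section~\ref{sec:tech}.

\subsection{Canonical-correlation preliminaries}\label{sec:pre}

Let $p>2d$. The spaces $V_U$ and $V_E$ have bases $(a_j)$ and $(b_j)$, orthonormal for $\ip\cdot\cdot_p$, with $\ip{a_j}{b_k}_p=\rho_j\mathbf 1_{j=k}$. Applying one independent Haar rotation of $\R^p$ to the data and to these bases does not change the law of the data. We may therefore assume that the bases have a rotation-invariant joint law.

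\begin{lemma}[Canonical correlations]\label{lem:cca}
The following hold in probability.
\begin{enumerate}
\item[(a)] If $p/d\to\gamma\in(2,\infty)$, then $\rho_1\to\rho_\gamma:=2\sqrt{\gamma-1}/\gamma$, and the empirical law of $(\rho_j)$ converges to the density
\[
\frac\gamma\pi\,\frac{\sqrt{\rho_\gamma^2-x^2}}{1-x^2},\qquad 0\le x\le\rho_\gamma .
\]
\item[(b)] If $p/d\to\infty$, then $\max_j|\sqrt{p/d}\,\rho_j-\sigma(j/d)|\to0$.
\end{enumerate}
In both cases, if $m=o(d)$, then $\rho_1/\rho_*\to1$ and $\rho_m/\rho_*\to1$, with $\rho_*$ as in \eqref{eq:edge}.
\end{lemma}

\begin{proof}
Part (a) is Wachter's law together with convergence of the largest root \cite{Wac,Joh}; see \cite[Chapter 3]{BG}. For (b), the $\rho_j$ are the singular values of $(UU^\top)^{-1/2}N$, where $N=UE^\top(EE^\top)^{-1/2}$ is a $d\times d$ standard Gaussian matrix. Now use $\|UU^\top/p-I\|_\op\to0$, the quarter-circle law, and $\|N\|_\op/\sqrt d\to2$.
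\end{proof}

\begin{lemma}[Rows of invariant matrices]\label{lem:rows}
Let $X,Y\in\R^{p\times m}$ with $4\le2m<p$. Suppose that $(OX,OY)$ has the law of $(X,Y)$ for every orthogonal $O$.
\begin{enumerate}
\item[(a)] For fixed $K$ and all $t>0$,
\[
\PP\Bigl(\bigl|\ip{x_\mu}{y_\mu}-\tfrac1p\tr X^\top Y\bigr|>tm,\ \ \|X\|_\op,\|Y\|_\op\le K\sqrt p\Bigr)\le Ce^{-cm\min(t,t^2)}+Ce^{-cp}.
\]
\item[(b)] If $X^\top X=pI$, then for $\nu\ne\mu$ and $0<t<1$,
\[
\PP\bigl(\ip{\hat x_\nu}{\hat y_\mu}\ge t(1-2m/p)^{-1/2},\ \|x_\mu\|^2\le2m\bigr)\le(1-t^2)^{(m-1)/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By invariance we may replace $(x_\mu,y_\mu)$ by $(X^\top g,Y^\top g)/\|g\|$, with $g\sim\mathcal N(0,I_p)$ independent. The matrix $M=XY^\top/p$ has rank at most $m$ and norm at most $K^2$. Apply Hanson--Wright to $g^\top Mg$ and to $\|g\|^2$.

(b) Given $(x_\mu,y_\mu)$, the other rows of $X$ form an $O(p-1)$-invariant matrix with Gram matrix $M^2=pI-x_\mu x_\mu^\top$. Hence $x_\nu=M\xi$, where $\hat\xi$ is uniform on the sphere. The condition number of $M$ is at most $(1-2m/p)^{-1/2}$, so the event forces $\xi$ and $My_\mu$ to have cosine at least $t$. A cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{m-1}\phi$. To see this, substitute $\sin z=v\sin\phi$ in $\int_0^\phi\sin^{m-2}z\,dz$.
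\end{proof}

\subsection{Achievability}\label{sec:ach}

\paragraph{Editing hidden representations.}
Reserve $d_1=\lceil d/L\rceil$ coordinates, and let $u'$ denote the reserved part of an output $u$. The base memories below use only the other $d_0\sim d$ coordinates. Suppose that $v_1,\dots,v_p,y\in\R^m$ depend only on unreserved coordinates. Add the linear map
\[
N(u)=\frac1{d_1}\sum_\nu\ip{u'}{u'_\nu}\,v_\nu
\]
to the hidden representation of $u$. This does not increase the width. Put $v(u)=v_\nu$ if $u=u_\nu$, and $v(u)=0$ if $u$ is a decoupled competitor.

Given the unreserved coordinates, $\ip{N(u)}y$ is an average of $d_1$ independent products of two Gaussians, with mean $\ip{v(u)}y$. By Bernstein's inequality, except with probability $p^{-4}$,
\begin{equation}\label{eq:edit}
|\ip{N(u)-v(u)}y|\le\frac{CL}{\sqrt d}\Bigl(\sum_\nu\ip{v_\nu}y^2\Bigr)^{1/2}.
\end{equation}
We use this for $O(p^2)$ pairs $(u,y)$, so w.h.p.\ it holds for all of them. Inputs can be edited in the same way.

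\begin{proposition}[Canonical-correlation memory]\label{prop:achop}
Suppose that $cL\le m=o(d)$, $pL\asymp md$, $\lim p/d>2$, and
\[
\liminf\frac{-m\log(1-\rho_*^2)}{2L}>1 .
\]
Then (OP) is solvable w.h.p.
\end{proposition}

\begin{proof}
\textbf{1. The base memory.}
Put $n=m$ if $m/L\to\infty$, and $n=m-\lceil\sqrt L\rceil$ if $m=O(L)$. Let $X=[a_1,\dots,a_n]$ and $Y=[b_1,\dots,b_n]$ consist of canonical vectors of the unreserved data. Their rows are images of the targets and of the inputs under two linear maps. Note that $n\rho_*^2\asymp L$. Choose $\delta,\theta>0$ so small that
\[
\bigl(1-(1-6\delta)^2\rho_*^2\bigr)^{(n-1)/2}\le p^{-1-\theta}.
\]
Call $\mu$ \emph{good} if $\|x_\mu\|^2$ and $\|y_\mu\|^2$ lie in $[(1-\delta)n,(1+\delta)n]$ and
\[
\ip{x_\mu}{y_\mu}\ge(1-\delta)\rho_*n,\qquad \max_{\nu\ne\mu}\ip{\hat x_\nu}{\hat y_\mu}\le(1-5\delta)\rho_* .
\]
By Lemma~\ref{lem:cca}, w.h.p.\ $\rho_n\ge(1-\delta/2)\rho_*$. By Lemma~\ref{lem:rows}, the probability that this holds and a given index is bad is at most $p^{-c}$. Markov's inequality shows that w.h.p.\ the bad set $\mathcal B$ has size at most $p^{1-c}$. If $\mu$ is good, $\nu\ne\mu$ and $\|x_\nu\|^2\le(1+\delta)n$, then
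\begin{equation}\label{eq:margin}
\ip{x_\mu-x_\nu}{y_\mu}\ge3\delta\rho_*n\ge c\sqrt{mL}.
\end{equation}

\textbf{2. Repair when $m/L\to\infty$.}
By Lemma~\ref{lem:rows}, w.h.p.\ every row satisfies the norm condition and, for some constant $K$ and all $\nu\ne\mu$,
\[
\ip{x_\mu}{y_\mu}\ge-K\sqrt{mL},\qquad|\ip{x_\nu}{y_\mu}|,\ |\ip{y_\nu}{y_\mu}|\le K\sqrt{mL}.
\]
Edit the outputs with $v_\nu=10K\sqrt{L/m}\,y_\nu\mathbf 1_{\nu\in\mathcal B}$. For $\nu\ne\mu$ we have $\ip{v_\nu}{y_\mu}=O(L)=o(\sqrt{mL})$. Since $|\mathcal B|L\le Cp^{-c}md$, the error \eqref{eq:edit} at $y=y_\mu$ is at most
\[
CLd^{-1/2}(mL+|\mathcal B|L^2)^{1/2}=o(\sqrt{mL}).
\]
Good queries therefore remain correct, by \eqref{eq:margin}. The target of a bad query gains at least $5K\sqrt{mL}$, which makes that query correct too.

\textbf{3. Repair when $m=O(L)$.}
By Lemma~\ref{lem:rows}(a), w.h.p.\ all rows have norm $O(\sqrt L)$. Since $m-n\to\infty$, there are unit vectors $z_1,\dots,z_p\in\R^{m-n}$ at mutual distance at least $p^{-o(1)}$. We aim for the output and input representations
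\[
(x_\mu,0),\ (y_\mu,0)\quad\text{for good }\mu,\qquad\qquad(0,z_\mu),\ (0,z_\mu)\quad\text{for bad }\mu .
\]
Scores between good and bad indices then vanish. Together with \eqref{eq:margin}, this makes every margin at least $p^{-o(1)}$. The required edits have norm $O(\sqrt L)$ and are supported on $\mathcal B$. By \eqref{eq:edit}, each coordinate is realised with error at most $CL\sqrt{|\mathcal B|L/d}$. As $p=O(d)$, this is at most $p^{-c}$, and all margins stay positive.
\end{proof}

For the decoupled problem, the relevant ratio is
\[
\Lambda=\frac{m\bigl(\sqrt d+\sqrt{\min(p,d)}\bigr)^2}{2pL}.
\]

\begin{proposition}[Decoupled achievability]\label{prop:achdp}
If $m=o(d)$, $pL\asymp md$ and $\liminf\Lambda>1$, then (DP) is solvable w.h.p.
\end{proposition}

\begin{proof}
From the unreserved inputs and targets we construct $Q,R$, and put $x_\mu=Q^\top u_\mu$ and $y_\mu=R^\top e_\mu$. They will satisfy $\|Q\hat y_\mu\|=1$ and, w.h.p.\ for some $\delta>0$:
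\begin{enumerate}
\item[(i)] $\ip{x_\mu}{\hat y_\mu}\ge(1+2\delta)\sqrt{2L}$ for all but $p^{1-c}$ indices;
\item[(ii)] $\ip{x_\mu}{\hat y_\mu}\ge-L$ and $\ip{\hat y_\nu}{\hat y_\mu}^2\le CL/m$ for all $\nu\ne\mu$.
\end{enumerate}

\textbf{1. The case $m\ge cL$.}
Restrict the unreserved target matrix to the row space of the unreserved input matrix. This gives a $d_0\times\min(p,d_0)$ standard Gaussian matrix. By the Marchenko--Pastur law, its top $m$ singular values are $(1+o(1))(\sqrt d+\sqrt{\min(p,d)})$. Let $Q$ and $Y/\sqrt p$ consist of the corresponding left and right singular vectors, and let $X=U^\top Q$. With random signs for the singular pairs, $(X,Y)$ is rotation invariant. Moreover,
\[
\tfrac1p\tr X^\top Y=(1+o(1))\sqrt{2\Lambda mL}.
\]
Apply Lemma~\ref{lem:rows}(a) to $(X,Y)$ with $t=\delta\sqrt{L/m}$, and to $(Y,Y)$ with $t=\delta$. With Markov's inequality, this gives (i) for small $\delta$. If $m=O(L)$, then (ii) follows from $\max_\mu\|x_\mu\|=O(\sqrt L)$. If $m/L\to\infty$, it follows from Lemma~\ref{lem:rows} with $t=C\sqrt{L/m}$, applied to $(X,Y)$ and $(Y,\pm Y)$.

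\textbf{2. The case $m=o(L)$.}
Here $p=o(d)$. Split $[p]$ into $m$ groups $I_i$ of nearly equal size. Let $g_i$ be the unreserved part of $|I_i|^{-1/2}\sum_{\mu\in I_i}u_\mu$, and let $Q$ have columns $\hat g_i$. The inputs are linearly independent, so we can choose $R$ such that $y_\mu$ is the $i$th basis vector for $\mu\in I_i$. Given $g_i$, the score $\ip{x_\mu}{y_\mu}$ is Gaussian with variance at most one. Its mean is $\|g_i\|/\sqrt{|I_i|}=(1+o(1))\sqrt{2\Lambda L}$. This gives (i) and (ii).

\textbf{3. Repair.}
Given the inputs and targets, the normalised competitor scores $\ip{u_\nu^{(\mu)}}{Q\hat y_\mu}$ are standard normal. W.h.p.\ all are at most $3\sqrt L$, and at most $p^{1-c}$ queries have one above $(1+\delta)\sqrt{2L}$. Let $\mathcal B$ consist of these queries and the exceptions in (i). Edit with $v_\nu=2L\hat y_\nu\mathbf 1_{\nu\in\mathcal B}$. By (ii), the error \eqref{eq:edit} at $y=\hat y_\mu$ is at most
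\[
CL^2d^{-1/2}(1+|\mathcal B|L/m)^{1/2}=o(1).
\]
Queries outside $\mathcal B$ stay correct. Those in $\mathcal B$ now have normalised target score at least $L-o(1)$, so they are correct as well.
\end{proof}

The bounded-width construction uses the following lemma, proved in Section~\ref{sec:tech}.

\begin{lemma}[Non-degeneracy of the norm constraints]\label{lem:nondeg}
Fix $\varepsilon\in(0,1)$ and let $k=\lfloor\varepsilon p/3\rfloor$. There is $\eta=\eta(\varepsilon)>0$ with the following property for every sufficiently large fixed $n$. Let $A\in\R^{p\times k}$ and $X^1\in\R^{p\times n}$ be independent, with i.i.d.\ $\mathcal N(0,1/k)$ and $\mathcal N(0,1/n)$ entries respectively. Then w.h.p.
\[
\|A^\top\diag(\lambda)Z\|_F\ge\eta\|\lambda\|
\]
for all $\lambda\in\R^p$ and all $Z\in\R^{p\times n}$ with unit rows and $\|Z-X^1\|_F\le\eta\sqrt p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:jump}(a)]
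Take $p=\lfloor(2-\varepsilon)d\rfloor$. The space $V=V_U\cap V_E$ is uniformly distributed, of dimension $2d-p\ge\varepsilon p/2$. Realise it as the column space of a Gaussian matrix. Then $V$ contains the columns of matrices $A,X^1$ as in Lemma~\ref{lem:nondeg}, and a vector $g$ with distinct entries. Scale $g$ down until $\ell_\mu:=\sqrt{1-g_\mu^2}\ge1-1/n$ for all $\mu$. W.h.p.\ $\|A\|_\op\le K$, with $K=K(\varepsilon)$.

As in Ekeland's variational principle, minimise
\[
\Phi(\Delta,Z)=\|X^1+A\Delta-\diag(\ell)Z\|_F+\tfrac\eta2\|\Delta\|_F
\]
over $\Delta\in\R^{k\times n}$ and $Z$ with unit rows. A minimiser exists by coercivity. Since $\EE(\|x^1_\mu\|-1)^2\le2/n$, the choice $\Delta=0$, $z_\mu=\hat x^1_\mu$ shows that $\min\Phi\le3\sqrt{p/n}$ w.h.p. At a minimiser, therefore,
\[
\|Z-X^1\|_F\le(4+6K/\eta)\sqrt{p/n}\le\eta\sqrt p
\]
once $n=n(\varepsilon)$ is large.

Let $X=X^1+A\Delta$. Optimality in $Z$ gives $x_\mu=\|x_\mu\|z_\mu$. The residual is thus $\diag(\lambda)Z$, with $\lambda_\mu=\|x_\mu\|-\ell_\mu$. If $\lambda\ne0$, Lemma~\ref{lem:nondeg} shows that the first term of $\Phi$ has gradient in $\Delta$ of norm at least $\eta$. The second term is $\eta/2$-Lipschitz, which contradicts minimality. Hence $\lambda=0$.

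The rows of $[X,g]$ are now distinct unit vectors, and its columns lie in $V$. Write $[X,g]=U^\top Q=E^\top R$. Then $W=QR^\top$ is a solution of rank at most $n+1$.
\end{proof}

\subsection{Sharp impossibility with shared outputs}\label{sec:imp}

Suppose that $p\ge3d$ and that $W$ solves (OP). After rescaling $W$, a singular value decomposition of its score matrix reads
\begin{equation}\label{eq:svd}
U^\top WE=X\diag(s)Y^\top,\qquad X^\top X=Y^\top Y=pI_m,
\end{equation}
where $X_i\in V_U$, $Y_i\in V_E$, and $s$ is a nonincreasing probability vector. Solutions form a relatively open set, so all choices can be made measurably. Define
\[
\mathcal M(X,Y,s)=\max_\Pi\sum_is_i\ip{X_i}{\Pi Y_i}_p ,
\]
where $\Pi$ ranges over nonnegative $p\times p$ matrices with row and column sums at most one. Such matrices have $\|\Pi\|_\op\le1$, so $\mathcal M$ is $1$-Lipschitz in $s$ for the $\ell^1$ norm.

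By Wendel's theorem \cite{Wen}, the origin lies outside the convex hull of the $u_\nu$ with probability $\PP(\mathrm{Bin}(p-1,\frac12)<d)=o(1)$. So w.h.p.\ the largest score of each query is nonnegative, for every $W$. For a solution, this largest score is the target score. Hence
\begin{equation}\label{eq:nec}
\mathcal M(X,Y,s)\le\sum_is_i\ip{X_i}{Y_i}_p .
\end{equation}

We bound the left side from below by comparison with Gaussian rows. For $r\in[0,1)^m$, put $I(r)=-\frac12\sum_i\log(1-r_i^2)$.

\begin{lemma}[Quadratic stability of the competitor scores]\label{lem:stab}
Fix $\theta\in(0,1/2)$. Let $X,Y,X^0,Y^0$ be random $p\times m$ matrices on one probability space, with $m\le p$. Assume that $|X_i|_p=|Y_i|_p=1$, and that the pairs $(x^0_\mu,y^0_\mu)$ are i.i.d.\ with both marginals $\mathcal N(0,I_m)$. Let $s$ be a deterministic probability vector, let $r$ be deterministic with $I(r)\le(1-2\theta)L$, and put
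\[
\mathcal D=\sum_is_i\,\EE\bigl(|X_i-X_i^0|_p^2+|Y_i-Y_i^0|_p^2\bigr).
\]
Then, for some $c=c(\theta)>0$ and all large $p$,
\[
\EE\,\mathcal M(X,Y,s)\ge\ip sr-\mathcal D-p^{-c}\bigl(\|s\|_2+\sqrt{\mathcal D}\bigr).
\]
\end{lemma}

\begin{proof}
\textbf{1. A matching for the Gaussian rows.}
We truncate a likelihood ratio, as in the random covering arguments of information theory. Let $\PP_r$ be the law of two jointly Gaussian standard vectors $x,y\in\R^m$ with cross-covariance $\diag(r)$. Let $\mathcal K(x,y)$ be its density with respect to the product law. Under $\PP_r$,
\[
\log\mathcal K=I(r)+\tfrac12\sum_ir_i(g_i^2-h_i^2),
\]
where $g_i,h_i$ are the independent standard normals obtained by normalising $x_i\pm y_i$. For $0<t<1$, convexity gives
\[
\EE_re^{t(\log\mathcal K-I(r))}=\prod_i(1-t^2r_i^2)^{-1/2}\le e^{t^2L}.
\]
Taking $t=\theta/2$, the event $\mathcal T=\{\mathcal K>p^{1-\theta}\}$ has $\PP_r(\mathcal T)\le p^{-\theta^2/4}$. Put $\tau=p^{-\theta/4}$ and
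\[
\Pi_{\nu\mu}=\frac{(\mathcal K\mathbf 1_{\mathcal T^c})(x^0_\nu,y^0_\mu)}{(1+\tau)(p-1)}\quad(\nu\ne\mu),\qquad\Pi_{\mu\mu}=0 .
\]

Given $x_\nu^0$, the coordinate $(\Pi Y_i^0)_\nu$ is a sum of independent terms. Its variance is at most $2p^{-\theta}$, and its mean is
\[
(1+\tau)^{-1}\bigl(r_ix^0_{\nu i}-\EE_r[y_i\mathbf 1_{\mathcal T}\mid x=x^0_\nu]\bigr).
\]
We have $\EE_r[y_i^2\mathbf 1_{\mathcal T}]\le\sqrt{3\PP_r(\mathcal T)}$. Using also the symmetric argument, we get
\begin{equation}\label{eq:eig}
\EE|\Pi Y_i^0-r_iX_i^0|_p^2+\EE|\Pi^\top X_i^0-r_iY_i^0|_p^2\le p^{-c}.
\end{equation}
Next, $\|r\|^2\le2L$ gives $\EE_r(\sum_is_ix_iy_i)^2\le(2L+2)\|s\|_2^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:val}
\EE\sum_is_i\ip{X_i^0}{\Pi Y_i^0}_p=\frac{\EE_r[\mathbf 1_{\mathcal T^c}\sum_is_ix_iy_i]}{1+\tau}\ge\ip sr-p^{-c}\|s\|_2 .
\end{equation}

Each row or column sum of $\Pi$ is, conditionally on one vector, a sum of independent terms in $[0,2p^{-\theta}]$ with total mean at most $1/(1+\tau)$. By Bernstein's inequality, all these sums are at most one, except with probability $2p\exp(-cp^{\theta/2})$. On the exceptional event, reset $\Pi$ to zero. The entries of $\Pi$ are at most one, so this changes the expectations in \eqref{eq:eig} and \eqref{eq:val} by $O(p^{-10})$. As $\|s\|_2\ge p^{-1/2}$, both bounds persist.

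\textbf{2. Perturbation.}
Write $A_i=X_i-X_i^0$ and $B_i=Y_i-Y_i^0$. Then
\begin{align*}
\ip{X_i}{\Pi Y_i}_p={}&\ip{X_i^0}{\Pi Y_i^0}_p+r_i\ip{A_i}{X_i^0}_p+r_i\ip{B_i}{Y_i^0}_p+\ip{A_i}{\Pi B_i}_p\\
&+\ip{A_i}{\Pi Y_i^0-r_iX_i^0}_p+\ip{B_i}{\Pi^\top X_i^0-r_iY_i^0}_p .
\end{align*}
Since $\EE|X_i|_p^2=\EE|X_i^0|_p^2$, we have $\EE\ip{A_i}{X_i^0}_p=-\frac12\EE|A_i|_p^2$, and likewise for $B_i$. Also $\ip{A_i}{\Pi B_i}_p\ge-\frac12(|A_i|_p^2+|B_i|_p^2)$. Multiply by $s_i$, sum and take expectations. The first term is bounded by \eqref{eq:val}. The next three contribute at least $-\mathcal D$. By \eqref{eq:eig}, the last two contribute at least $-p^{-c}\sqrt{\mathcal D}$.
\end{proof}

The Gaussian rows are supplied by the next lemma, proved in Section~\ref{sec:tech}. Put $\psi(t)=t\log(e/t)$, which is increasing on $(0,1]$.

\begin{lemma}[Gaussian approximation of selected projections]\label{lem:approx}
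Let $G,H\in\R^{p\times n}$ be random, with $G$ standard Gaussian, and let $\mathcal A$ be an event. Partition $[n]$ into deterministic blocks $J_b$, and let $|J_b|\le D_b\le p$. Assume that $\log(1/\PP(\mathcal A))\le3p\,\psi(D_b/p)$ for all $b$, and that on $\mathcal A$,
\begin{equation}\label{eq:GH}
\|G\|_\op\le3\sqrt p,\qquad\|(H-G)v\|\le5\sqrt{D_b}\,\|v\|\quad\text{for $v$ supported in }J_b .
\end{equation}
Let $o_1,\dots,o_N$ be any random orthonormal vectors defined on $\mathcal A$, with $o_k$ supported in a prescribed block $J_{b(k)}$. Let $w_k\ge0$ be deterministic. Then, on an extension of the probability space conditioned on $\mathcal A$, there are i.i.d.\ $\mathcal N(0,I_p)$ vectors $Z_k$ with
\[
\sum_kw_k\,\EE|Ho_k-Z_k|_p^2\le C\sum_kw_k\,\psi(D_{b(k)}/p),
\]
where $C$ is absolute.
\end{lemma}

\begin{proposition}[Superlogarithmic width]\label{prop:impwide}
If $p/d\to\infty$ and $pL\ge(1+\varepsilon)\alpha_c(m/d)d^2$, then w.h.p.\ (OP) has no solution.
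\end{proposition}

\begin{proof}
Suppose that along a subsequence a solution exists with probability bounded below. Put $\zeta=\sqrt{d/p}$ and $\sigma_i=\sigma(i/d)$, and fix a small $\delta>0$. Set
\[
G=[U^\top,E^\top],\qquad H=[U^\top(UU^\top/p)^{-1/2},\,E^\top(EE^\top/p)^{-1/2}],
\]
with two blocks of size $D_b=d$. With probability bounded below, a solution exists, \eqref{eq:nec} and \eqref{eq:GH} hold, and $\rho_i\le\zeta(\sigma_i+\delta)$ for all $i$.

Partition this event according to the vector $(\lfloor qs_i\rfloor)_i$, where $q=\lceil mp/d\rceil$. There are at most $\binom{q+m}m\le(3ep/d)^d$ parts. Let $\mathcal A$ be the most likely part, and let $\bar s$ be the value of $s$ at one of its outcomes. Then $\|s-\bar s\|_1\le\zeta^2$ on $\mathcal A$, and $\PP(\mathcal A)$ is large enough for Lemma~\ref{lem:approx}. By \eqref{eq:nec} and von Neumann's trace inequality, on $\mathcal A$,
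\begin{equation}\label{eq:upwide}
\mathcal M(X,Y,\bar s)\le\sum_i\bar s_i\rho_i+2\zeta^2\le\zeta\sum_i\bar s_i\sigma_i+\delta\zeta+2\zeta^2 .
\end{equation}

The columns of $X$ and $Y$ have the form $Ho_k$, with orthonormal $o_k$ supported in the first and second block respectively. Lemma~\ref{lem:approx}, with weights $(\bar s,\bar s)$, gives $X^0,Y^0$ with $\mathcal D\le C\psi(\zeta^2)$. Choose
\[
r_i=\zeta(\sigma_i+2\delta)+\delta\,\bar s_i/\|\bar s\|_2 .
\]
Both $\sum_{i\le m}\sigma_i^2$ and $m$ are at most $2d\,\alpha_c(m/d)$. Hence $\|r\|\le(1+2\delta)\sqrt{2L/(1+\varepsilon)}+\delta$. Also $\max_ir_i\le2\delta$ for large $d$. For small $\delta$ and $\theta$, it follows that
\[
I(r)\le\frac{\|r\|^2}{2(1-4\delta^2)}\le(1-2\theta)L .
\]
Apply Lemma~\ref{lem:stab} under the conditioned law. The second term of $r_i$ absorbs the error $p^{-c}\|\bar s\|_2$, and $\mathcal D+p^{-c}\sqrt{\mathcal D}=o(\zeta)$. Thus
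\[
\EE\,\mathcal M(X,Y,\bar s)\ge\zeta\sum_i\bar s_i\sigma_i+2\delta\zeta-o(\zeta),
\]
which contradicts \eqref{eq:upwide}.
\end{proof}

When $p/d$ is bounded, $\mathcal D$ is no longer negligible. We use the fact that few directions have nearly maximal correlation, so that a choice among them creates little non-Gaussianity.

\begin{proposition}[Logarithmic width]\label{prop:implog}
There is an absolute constant $\gamma_0$ such that the following holds. If $p/d\to\gamma\in[\gamma_0,\infty)$, $m/L\to\omega\in(0,\infty)$ and $\gamma>\gamma_\OP(\omega)$, then w.h.p.\ (OP) has no solution.
\end{proposition}

\begin{proof}
We take $\gamma_0\ge20$. The condition $\gamma>\gamma_\OP(\omega)$ means that $-\frac\omega2\log(1-\rho_\gamma^2)<1$. Fix $r_0\in(\rho_\gamma,1)$ with $-\frac\omega2\log(1-r_0^2)<1$, and an integer $\ell_*$ with $4^{-\ell_*}<r_0-\rho_\gamma$. Suppose again that a solution exists with probability bounded below.

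\textbf{1. Shells near the edge.}
Let $n_\ell=\lfloor8^{-\ell}d\rfloor$ for $0\le\ell\le\ell_*$, and $n_{\ell_*+1}=0$. Shell $\ell$ consists of the indices $n_{\ell+1}<j\le n_\ell$. For $0<\lambda\le1$, the density in Lemma~\ref{lem:cca}(a) gives the interval $[(1-\lambda)\rho_\gamma,\rho_\gamma]$ a mass of at most
\[
\frac{\sqrt2\,\gamma\rho_\gamma^2}{\pi(1-\rho_\gamma^2)}\,\lambda^{3/2}\le3\lambda^{3/2}.
\]
For $\lambda=4^{-\ell}/9$, this is less than $8^{-\ell-1}$. Using $\rho_1\to\rho_\gamma$ for the last shell, we obtain w.h.p.
\begin{equation}\label{eq:shell}
\rho_j\le\rho_\gamma(1-4^{-\ell}/9)+4^{-\ell_*}\qquad\text{for all $\ell$ and all $j$ in shell $\ell$.}
\end{equation}

Let $H\in\R^{p\times2d}$ have columns $H_{2j-1}=a_j$ and $H_{2j}=(b_j-\rho_ja_j)/\sqrt{1-\rho_j^2}$. Then $H/\sqrt p$ is a Haar frame. Let $J_\ell$ consist of the indices $2j-1,2j$ for $j$ in shell $\ell$, and let $D_\ell=2n_\ell$.

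Take an independent upper triangular matrix $B$ with independent entries, $B_{kk}\sim\chi_{p-k+1}$ and $B_{ik}\sim\mathcal N(0,1)$ for $i<k$. By the Gaussian QR decomposition, $G=HB/\sqrt p$ is standard Gaussian. Consider the leading $D_\ell\times D_\ell$ block of $B-\sqrt pI$. W.h.p.\ its diagonal entries are at most $2\sqrt{D_\ell}$ in absolute value. By Jensen's inequality, its strictly upper part has expected norm at most that of a full Gaussian block, so its norm is at most $3\sqrt{D_\ell}$ w.h.p. Hence \eqref{eq:GH} holds w.h.p.

\textbf{2. The target scores.}
For a solution \eqref{eq:svd}, expand $X_i=\sum_j\xi_{ji}a_j$ and $Y_i=\sum_j\xi'_{ji}b_j$. Define the shell masses
\[
M_\ell=\frac12\sum_is_i\sum_{j\text{ in shell }\ell}\bigl(\xi_{ji}^2+\xi_{ji}'^{\,2}\bigr),\qquad\sum_\ell M_\ell=1 .
\]
We have $\ip{X_i}{Y_i}_p=\sum_j\rho_j\xi_{ji}\xi'_{ji}$. So \eqref{eq:nec} and \eqref{eq:shell} give
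\begin{equation}\label{eq:uplog}
\mathcal M(X,Y,s)\le\rho_\gamma+4^{-\ell_*}-\frac{\rho_\gamma}9\sum_\ell4^{-\ell}M_\ell .
\end{equation}

\textbf{3. Fixing the low-dimensional parameters.}
Write $[X,Y]=H\sum_\ell\Gamma_\ell$, where $\Gamma_\ell\in\R^{2d\times2m}$ vanishes outside the rows $J_\ell$. Factor $\Gamma_\ell=O_\ell T_\ell$, where $O_\ell$ is a frame with $2m$ columns $o_{\ell k}$ supported in $J_\ell$. Put $\Sigma=\diag(s,s)$. After rotating the frame, we may assume that
\[
T_\ell\Sigma T_\ell^\top=\diag(w_{\ell1},\dots,w_{\ell,2m}),\qquad\text{where}\quad\sum_kw_{\ell k}=2M_\ell .
\]
Both diagonal $m\times m$ blocks of $\sum_\ell T_\ell^\top T_\ell=[X,Y]^\top[X,Y]/p$ equal $I_m$.

The tuple $(s,(T_\ell)_\ell)$ has $O(L^2)$ entries, all in $[-1,1]$. Divide its range into cubes of side $1/p$. For one of the cubes, there is an event $\mathcal A$ of probability $e^{-O(L^3)}$ on which a solution exists, \eqref{eq:GH} and \eqref{eq:uplog} hold, and the tuple lies in that cube. Fix one outcome in $\mathcal A$, and mark its parameters with a bar. On $\mathcal A$, \eqref{eq:uplog} holds for $\bar s$ and $\bar M_\ell$ up to a deterministic $o(1)$.

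\textbf{4. The competitor scores.}
Apply Lemma~\ref{lem:approx} to the vectors $o_{\ell k}$, with weights $(3/2)^\ell\bar w_{\ell k}$. Collect the resulting Gaussian vectors $Z_{\ell k}$ in matrices $Z_\ell$, and set
\[
[X^0,Y^0]=\sum_\ell Z_\ell\bar T_\ell .
\]
By Step 3, its rows are i.i.d.\ with both marginals $\mathcal N(0,I_m)$. Define $\mathcal D$ with the weights $\bar s$. Replacing $T_\ell$ by $\bar T_\ell$ moves each column of $[X,Y]$ by $O(\sqrt m/p)$ in the norm $|\cdot|_p$. By Cauchy--Schwarz and $\sum_\ell(2/3)^\ell\le3$,
\begin{align*}
\mathcal D&\le\frac2p\,\EE\Bigl\|\sum_\ell(HO_\ell-Z_\ell)\bar T_\ell\bar\Sigma^{1/2}\Bigr\|_F^2+o(1)\\
&\le6\sum_{\ell,k}(3/2)^\ell\,\bar w_{\ell k}\,\EE|Ho_{\ell k}-Z_{\ell k}|_p^2+o(1)\\
&\le C\sum_\ell(3/2)^\ell\,\bar M_\ell\,\psi(3\cdot8^{-\ell}/\gamma)+o(1)
\ \le\ C_1\frac{\log\gamma}\gamma\sum_\ell4^{-\ell}\bar M_\ell+o(1).
\end{align*}
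The last step uses $(\ell+1)(3/16)^\ell\le C4^{-\ell}$. The constant $C_1$ is absolute; in particular it does not depend on $\ell_*$.

Lemma~\ref{lem:stab}, with all $r_i=r_0$, gives $\EE\,\mathcal M(X,Y,\bar s)\ge r_0-\mathcal D-o(1)$. Comparing with \eqref{eq:uplog},
\[
r_0\le\rho_\gamma+4^{-\ell_*}-\Bigl(\frac{\rho_\gamma}9-C_1\frac{\log\gamma}\gamma\Bigr)\sum_\ell4^{-\ell}\bar M_\ell+o(1).
\]
Since $\rho_\gamma\sim2/\sqrt\gamma$, the bracket is nonnegative for all $\gamma$ above an absolute constant $\gamma_0$. This contradicts the choice of $\ell_*$.
\end{proof}

Near $p=2d$ we use another argument. It rests on Minty's observation \cite{Min} that a monotone relation is the graph of a contraction in rotated coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:jump}(b)]
Take $p=\lceil(2+\varepsilon)d\rceil$ and $m\le c_1\varepsilon L$. W.h.p.\ $\|U\|_\op,\|E\|_\op\le2\sqrt p$, and we assume this in Steps 1 and 2.

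Write a solution as $W=Q\diag(s)R^\top$, with frames $Q,R\in\R^{d\times m}$ and $s\ge0$. This time, scale it so that
\[
\prod_i(1+s_i)=p .
\]
Put $A=Q\diag(s)^{1/2}$, $B=R\diag(s)^{1/2}$ and $z_\mu^\pm=A^\top u_\mu\pm B^\top e_\mu$. Adding the constraints for $(\mu,\nu)$ and $(\nu,\mu)$ gives $(u_\mu-u_\nu)^\top W(e_\mu-e_\nu)>0$. Hence
\begin{equation}\label{eq:minty}
\|z_\mu^--z_\nu^-\|\le\|z_\mu^+-z_\nu^+\| .
\end{equation}

\textbf{1. A net.}
Classify all normalised triples $(Q,s,R)$ as follows. Record the integers $k_i=\lceil\sqrt{s_i}\rceil$. For the $i$th columns of $A$ and of $B$, record a nearest point in a fixed $1$-net of the ball of radius $k_i$. That net has at most $(1+2k_i)^d\le(13(1+s_i))^{d/2}$ points. So there are at most $\exp(mL+dL+4dm)$ classes.

Choose a deterministic representative of each class, marked with a tilde. Within a class, $\|A-\tilde A\|_F$ and $\|B-\tilde B\|_F$ are at most $2\sqrt m$. Therefore
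\begin{equation}\label{eq:close}
\sum_\mu\|z_\mu^\pm-\tilde z_\mu^\pm\|^2\le64pm .
\end{equation}

\textbf{2. Few occupied cells.}
We have $\sum_{\mu,i}(\tilde z^+_{\mu i})^2/(1+\tilde s_i)\le16pm$. So all but $\varepsilon p/20$ indices satisfy $\sum_i(\tilde z^+_{\mu i})^2/(1+\tilde s_i)\le320m/\varepsilon$. The unit lattice cubes containing these points lie in the ellipsoid with semi-axes $19\sqrt{m(1+\tilde s_i)/\varepsilon}$. Its volume is at most $\sqrt p\,(C/\varepsilon)^{m/2}$, with $C$ absolute. This is at most $p^{3/4}$ if $c_1$ is a small absolute constant. Hence the points $\tilde z_\mu^+$ occupy at most $\varepsilon p/10$ cubes.

Join the indices in each cube by a path, in increasing order. The resulting graph depends only on $\tilde z^+$, has maximum degree at most two, and has at least $(1-\varepsilon/10)p$ edges. By \eqref{eq:minty}, \eqref{eq:close} and the triangle inequality,
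\begin{equation}\label{eq:edges}
\Bigl(\sum_{\text{edges }\mu\nu}\|\tilde z_\mu^--\tilde z_\nu^-\|^2\Bigr)^{1/2}\le\sqrt{pm}+2\cdot16\sqrt{pm}=33\sqrt{pm}.
\end{equation}

\textbf{3. The union bound.}
For a fixed representative, the $\tilde z_\mu^-$ are i.i.d.\ $\mathcal N(0,2\diag\tilde s)$ and independent of $\tilde z^+$. For every $v\in\R^m$,
\[
\EE\exp(-\|\tilde z_\mu^--v\|^2/4)\le\prod_i(1+\tilde s_i)^{-1/2}=p^{-1/2}.
\]
Condition on $\tilde z^+$ and integrate along each path. By Markov's inequality, the probability that the graph has at least $(1-\varepsilon/10)p$ edges and \eqref{eq:edges} holds is at most
\[
\exp\bigl(273pm-\tfrac12(1-\varepsilon/10)pL\bigr).
\]
Now $(2+\varepsilon)(1-\varepsilon/10)\ge2+0.7\varepsilon$. The sum over all representatives is thus at most $\exp(1100dm-0.35\,\varepsilon dL)$, which tends to zero for $c_1\le10^{-4}$.
\end{proof}

\subsection{Sharp impossibility with decoupled outputs}\label{sec:impdp}

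\begin{proposition}[Decoupled impossibility]\label{prop:impdp}
If $m=o(d)$, $pL\asymp md$ and $\limsup\Lambda<1$, then w.h.p.\ (DP) has no solution.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$. W.h.p.\ all embeddings have norm at most $2\sqrt d\le p$. Write a solution as $W=QR^\top$, with $Q$ a frame and $\|R\|_F=1$. The vectors $y_\mu=R^\top e_\mu$ are nonzero, but some could be extremely small. We deal with this first.

\textbf{1. Reduction to polynomially bounded norms.}
Let $n_-=\lfloor(1-\delta)d\rfloor$ and $n_+=\lceil(1+\delta)d\rceil$. For some $K=K(\delta)$, w.h.p.\ every matrix formed by at most $n_-$ inputs, or by exactly $n_+$ inputs, has smallest singular value at least $p^{-K}$. To see this, orient the matrix so that it is tall. Its smallest singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the others. Each distance is a $\chi$ variable with at least $\delta d$ degrees of freedom. The failure probability is thus at most $d(\sqrt d\,p^{-K})^{\delta d}$ per matrix, and there are at most $(p+1)^{2d}$ matrices.

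Put $\tau_j=p^{-j(K+5)}$. For some $1\le j\le\lceil1/\delta\rceil$, at most $\delta p$ queries have $\|y_\mu\|\in[\tau_{j+1},\tau_j)$. Discard them. Fewer than $n_+$ queries have $\|y_\mu\|<\tau_{j+1}$, since otherwise $\|R\|_F<1$. Discard at most $3\delta p$ of these, so that a set $S$ of at most $n_-$ remains.

There is a matrix $\Delta$ with $(R+\Delta)^\top e_\mu=\tau_{j+1}\hat y_\mu$ for $\mu\in S$, and
\[
\|\Delta\|_F\le p^{K+1/2}\tau_{j+1}\le p^{-4}\tau_j .
\]
Replace $R$ by $R+\Delta$. The direction of each retained $y_\mu$ moves by at most $2p^{-3}$. Thus $\|R\|_F\le2$ and, for some $K'=K'(\delta)$, at least $(1-4\delta)p$ queries satisfy
\begin{equation}\label{eq:apx}
p^{-K'}\le\|y_\mu\|\le2p,\qquad\ip{u_\mu}{Q\hat y_\mu}\ge\max_{\nu\ne\mu}\ip{u_\nu^{(\mu)}}{Q\hat y_\mu}-1 .
\end{equation}

\textbf{2. The competitors.}
Take a net of the pairs $(Q,R)$ with mesh $p^{-K'-4}$. It has $\exp(O(mdL))=\exp(O(pL^2))$ elements. Fix a net point and condition on $E$. For the queries with $y_\mu\ne0$, the maxima in \eqref{eq:apx} are independent maxima of $p-1$ standard normals. Each is below $(1-\delta)\sqrt{2L}$ with probability at most $\exp(-p^\delta)$. More than $\delta p$ of them are below this level with probability at most $2^p\exp(-\delta p^{1+\delta})$. This survives a union bound over the net.

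Passing to the nearest net point changes the scores in \eqref{eq:apx} by $o(1)$. So w.h.p., for every solution, there is a set $S'$ of at least $(1-5\delta)p$ queries on which \eqref{eq:apx} holds and
\begin{equation}\label{eq:high}
\ip{u_\mu}{Q\hat y_\mu}\ge(1-\delta)\sqrt{2L}-2 .
\end{equation}

\textbf{3. The targets.}
Define a diagonal matrix $D$ as follows. For $\mu\in S'$, let $D_\mu$ be the largest integer power of $1+\delta$ with $D_\mu\|y_\mu\|\le1$. Otherwise let $D_\mu=0$. Then $D$ belongs to a deterministic family of size $(CL)^p=e^{o(md)}$.

Let $P_D$ be the projection on the range of $DE^\top$. Its rank is at most $n=\min(p,d)$. Given $E$, the maximum of $\|P_DU^\top Q\|_F$ over frames $Q$ is a $1$-Lipschitz function of $U$, with mean at most $\sqrt m(\sqrt d+\sqrt n)$. By Gaussian concentration, w.h.p.\ it is at most $(1+\delta)\sqrt m(\sqrt d+\sqrt n)$ for every $D$ in the family. Since $\|DE^\top R\|_F\le\sqrt p$, \eqref{eq:high} gives
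\[
\frac{(1-5\delta)p}{1+\delta}\bigl((1-\delta)\sqrt{2L}-2\bigr)\le\ip{U^\top Q}{DE^\top R}_F\le(1+\delta)\sqrt{pm}\,(\sqrt d+\sqrt n).
\]
For small $\delta$, this contradicts $\limsup\Lambda<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
If $m/d\to\kappa>0$, the statement is \cite[Theorem 1]{GGM}. If $m=o(d)$, each stated capacity $f$ solves $\Lambda=1+o(1)$. At $p\sim(1-\varepsilon)f$ we have $\lim\Lambda>1$, and at $p\sim(1+\varepsilon)f$ we have $\lim\Lambda<1$. Apply Propositions~\ref{prop:achdp} and~\ref{prop:impdp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}]
(a) Since $p_*/d\to\infty$, impossibility is Proposition~\ref{prop:impwide}. If $m/d\to\kappa>0$, achievability is in \cite[Theorem 1]{GGM}. If $m=o(d)$, it follows from Proposition~\ref{prop:achop}, because $-\frac m2\log(1-\rho_*^2)\sim2md/p$ and $\alpha_c(m/d)\sim2m/d$.

(b) For $p/d\to\gamma>2$, the main condition of Proposition~\ref{prop:achop} is $\gamma<\gamma_\OP(\omega)$. This gives the lower bound. Put $\omega_0=\gamma_0/2$. Since $\gamma_\OP(\omega)>2\omega$, Proposition~\ref{prop:implog} gives the matching upper bound for $\omega\ge\omega_0$.

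It remains to prove $p_c^\OP\lesssim(2+C_0\omega)d$. For $\omega\ge\omega_0$, use $\gamma_\OP(\omega)\le2+2\omega$. For $\omega<c_1/2$, use Theorem~\ref{thm:jump}(b) with $\varepsilon=2\omega/c_1$. In between, monotonicity in $m$ gives the bound $\gamma_\OP(\omega_0)d$, which suffices when $C_0$ is large.

(c) This is immediate from Theorem~\ref{thm:jump}.
\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

We first record the transport inequality behind Lemma~\ref{lem:approx}. It is the usual Marton--Talagrand sequential coupling, with the partial sums retained. Let $\mathsf g$ denote standard Gaussian measure in the appropriate dimension.

\begin{lemma}[Sequential transport]\label{lem:transport}
Let $V_1,\dots,V_N$ be random vectors in $\R^p$, and let $\pi_k$ be the law of $(V_1,\dots,V_k)$. There is one coupling with i.i.d.\ $\mathcal N(0,I_p)$ vectors $Z_j$ such that
\[
\sum_{j\le k}\EE\|V_j-Z_j\|^2\le2\,\KL(\pi_k\|\mathsf g)\qquad\text{for every }k\le N .
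\]
\end{lemma}

\begin{proof}
Talagrand's inequality \cite{Tal} states that $W_2(\pi,\mathsf g)^2\le2\,\KL(\pi\|\mathsf g)$. Given the past, draw $(V_j,Z_j)$ from an optimal coupling of $\mathsf g$ with the conditional law of $V_j$ given $V_1,\dots,V_{j-1}$. Both sequences then have the required laws. Sum Talagrand's inequality over $j\le k$ and use the chain rule for relative entropy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Order the indices so that $w_1\ge\dots\ge w_N$, and put $t_j=D_{b(j)}/p\le1$. Work under $\PP(\cdot\mid\mathcal A)$. With fresh standard Gaussian vectors $g_j$, define
\[
V_j=\frac{Go_j+\sqrt{t_j}\,g_j}{\sqrt{1+t_j}} .
\]
By \eqref{eq:GH}, $\EE|Ho_j-V_j|_p^2\le Ct_j$.

Fix $k$. For each block $b$, those of $o_1,\dots,o_k$ that belong to it form a frame. Round this frame to a fixed net of frames supported in $J_b$, with mesh $D_b/p$ in operator norm. This gives orthonormal vectors $o'_1,\dots,o'_k$ with $\|o_j-o_j'\|\le t_j$. They range over a deterministic family $\mathcal F$ with
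\[
\log|\mathcal F|\le p\sum_{j\le k}t_j\log(3/t_j).
\]
Define $V_j'$ like $V_j$, with $o_j'$ in place of $o_j$, and let $\pi_k'$ be the law of $(V_1',\dots,V_k')$.

For a fixed member of $\mathcal F$, and without conditioning, these vectors are standard Gaussian. A union bound therefore gives $\pi_k'\le(|\mathcal F|/\PP(\mathcal A))\,\mathsf g$ as measures. On the other hand, $\pi_k$ and $\pi'_k$ are mixtures of Gaussians with the same covariance. By joint convexity of relative entropy,
\[
\KL(\pi_k\|\pi_k')\le\sum_{j\le k}\frac{\EE\|G(o_j-o_j')\|^2}{2t_j}\le\frac92\,p\sum_{j\le k}t_j .
\]
Combining these bounds with the assumption on $\PP(\mathcal A)$,
\[
\KL(\pi_k\|\mathsf g)\le\KL(\pi_k\|\pi_k')+\log\frac{|\mathcal F|}{\PP(\mathcal A)}\le Cp\sum_{j\le k}\psi(t_j).
\]

Take the coupling of Lemma~\ref{lem:transport}, and realise it on our space by sampling $(Z_j)$ conditionally on $(V_j)$. Then $\sum_{j\le k}\EE|Ho_j-Z_j|_p^2\le C\sum_{j\le k}\psi(t_j)$ for every $k$. Multiply by $w_k-w_{k+1}\ge0$, with $w_{N+1}=0$, and sum over $k$. All constants are absolute.
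\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
We separate nearly sparse and spread vectors $\lambda$, as in \cite{RV}. For some $K=K(\varepsilon)\ge1$, w.h.p.\ $\|A\|_\op\le K$ and $\|X^1\|_\op\le2\sqrt{p/n}$. Choose $\delta=\delta(\varepsilon)\in(0,1)$ so small that $\lceil\delta p\rceil\le k/16$ and $\binom p{\lceil\delta p\rceil}\le e^{k/64}$. By the singular value bound and a union bound, w.h.p.\ $\|A^\top v\|\ge\|v\|/2$ for every $v$ with at most $\lceil\delta p\rceil$ nonzero entries. Set
\[
\tau=\frac1{8K},\qquad\eta=\frac{\tau\sqrt\delta}{32K}.
\]
Let $\|\lambda\|=1$. Let $S$ index its $\lceil\delta p\rceil$ largest entries in absolute value, and let $\lambda'$ be $\lambda$ with these entries set to zero. Then $\|\lambda'\|_\infty\le(\delta p)^{-1/2}$.

\emph{Case 1: $\|\lambda'\|\le\tau$.} Applying the sparse bound to each column gives
\[
\|A^\top\diag(\lambda)Z\|_F\ge\tfrac12(1-\tau)-K\tau\ge\tfrac14\ge\eta .
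\]

\emph{Case 2: $\|\lambda'\|>\tau$.} Round $\lambda'$ towards zero to $\lambda''\in(\eta/\sqrt p)\mathbb Z^p$, and put $M=\diag(\lambda'')X^1$. There are at most $(C/\eta)^p$ pairs $(S,\lambda'')$, with $C$ absolute. We have
\[
\|\diag(\lambda')Z-M\|_F\le\eta+\eta/\sqrt\delta\le\tau/(16K).
\]
Hence $\|M\|_F\ge\tau/2$. Also $\|M\|_\op\le2/\sqrt{\delta n}$.

Let $P_S$ be the projection in $\R^k$ orthogonal to the rows of $A$ indexed by $S$. Its rank is at least $k/2$. Fix $(S,\lambda'')$, and condition on $X^1$ and on these rows. Suppose that $M$ satisfies the two norm bounds. Since $M$ vanishes on $S$, the quantity $\|P_SA^\top M\|_F$ has second moment at least $\tau^2/8$. It is $2/\sqrt{\delta nk}$-Lipschitz in the remaining standardised entries of $A$. It is therefore at least $\tau/4$, except with probability $\exp(-c\tau^2\delta nk)$, with $c$ absolute.

For $n$ large in terms of $\varepsilon$, this survives the union bound over $(S,\lambda'')$. Finally,
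\[
\|A^\top\diag(\lambda)Z\|_F\ge\|P_SA^\top\diag(\lambda')Z\|_F\ge\tau/4-\tau/16\ge\eta . \qedhere
\]
\end{proof}

\end{document}
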